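\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algpseudocode}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Gb}{\bar{\Gamma}}
\newcommand{\tb}{\bar{\tau}}
\newcommand{\fl}{\mathit{fl}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\anrm}[1]{\Vert\,\vert #1\vert\,\Vert}

\title{A Short Proof of the Rounding Error Bounds for Mixed Precision $s$-step Lanczos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carson and Gergelits showed that if the $s$-step Lanczos algorithm forms and applies its Gram matrices in doubled precision, then Paige's local error bounds hold with constants that are linear in the condition number of the $s$-step bases. We give a short proof of their theorem, with all of its constants. The assumptions are theirs: a real symmetric matrix, no underflow, overflow, or breakdown, full rank bases computed by the usual recurrences, and two smallness conditions on the product of the unit roundoff and the basis condition number. The proof measures local errors against the largest column norm of the computed tridiagonal matrix. Two scalar identities then bound that norm and, at the same time, give the only estimate of the theorem that grows with the iteration count. No higher order terms are discarded.
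\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{MIXED PRECISION S-STEP LANCZOS}{A SHORT PROOF OF THE ERROR BOUNDS}

\section{Introduction}
The Lanczos algorithm \cite{lanczos} reduces a real symmetric matrix $A$ to a tridiagonal matrix $T$ by a three-term recurrence. In floating point arithmetic the vectors it generates can lose orthogonality completely. Much of the theory that explains why the method still works rests on a few bounds of Paige \cite{paige76}: the recurrence holds up to a small residual, the vectors have nearly unit length, consecutive vectors are nearly orthogonal, and the columns of $T$ have nearly the right norms.

The $s$-step variant saves communication by performing $s$ iterations at a time in the coordinates of a precomputed Krylov basis, with inner products taken from the Gram matrix of that basis. Paige's bounds then acquire the square of the basis condition number \cite{cd15}. Carson and Gergelits \cite[Theorem 4.2]{cg21} proved that only the first power remains if the Gram matrix is formed and applied in doubled precision; see also the journal version with Yamazaki \cite{cgy22}. Their proof adapts Paige's argument step by step and is long.

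In this paper we prove the same theorem by a shorter route. As in \cite{cg21}, we assume that there is no underflow, overflow, or breakdown, that the bases have full rank and satisfy the usual residual bound, and that two quantities proportional to the unit roundoff are small. The simplification has three sources.

First, one lemma shows that the mixed precision Gram product is an accurate inner product of the vectors that the coordinates represent. After that lemma, neither the Gram matrix nor the second precision appears again.

Second, we measure the errors against the largest column norm $\mu$ of the computed tridiagonal matrix. The earlier proofs measure them against the auxiliary vectors $u_i$. They must therefore bound $\nrm{u_i}$, prove a perturbed Pythagorean identity in coordinates, and then derive the column norm estimate separately. With our choice of scale, the column norm estimate itself gives $\mu\approx\nrm{A}$.

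Third, we obtain that estimate from two identities for the scalar $\beta_i(v_{i-1}^TAv_i-\beta_i)$, which the recurrence nearly conserves. The recurrence for the loss of orthogonality is not needed for this purpose and becomes a final consequence.

Section~\ref{sec:related} describes earlier work and what we take from it. Section~\ref{sec:alg} sets up the $s$-step method. Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:concl} concludes.

\section{Related work}\label{sec:related}
The form of the theorem is due to Paige \cite{paige76}, and bounds of this form underlie his results on Ritz values \cite{paige80} and Greenbaum's backward analysis \cite{greenbaum}. We use three of his ideas. One is to derive the recurrence for the loss of orthogonality from the symmetry of $A$. Another is to bound errors by an unknown maximum and then solve for that maximum. The last is to use a telescoping sum. Paige telescopes $\beta_i\beta_{i+1}v_{i-1}^Tv_{i+1}$, which he extracts from the orthogonality recurrence, and our conserved scalar agrees with this quantity up to local errors. It measures the gap between two formulas for the off-diagonal entries of $T$, both of which appear among the variants in \cite{paige72}.

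Carson and Demmel \cite{cd15} extended Paige's analysis to the $s$-step method in uniform precision. Lemma~\ref{lem:cond} below is theirs. The mixed precision algorithm, the theorem, and the observation that doubled precision makes the quadratic term negligible are from \cite{cg21}, to whose numbering we refer.

The closest simplification that we know is Chen's recent analysis of classical Lanczos \cite{chen}. He assumes normwise accuracy of the linear algebra kernels and reasons at that level, as we do once the kernels have been bounded. He controls the coefficients by an induction that gives a bound of the form $4i\nrm{A}$ at step $i$. His residual and orthogonality bounds therefore contain powers of the iteration count, which he suppresses by design, and his local error theorem has no column norm estimate. That argument does not give the theorem considered here, whose local bounds have no such factors. Lemma~\ref{lem:cols} supplies the sharp coefficient bound that is needed.

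\section{The $s$-step Lanczos method}\label{sec:alg}
Norms are 2-norms, and absolute values and inequalities between arrays are componentwise. Given a unit vector $v_1$, and with $v_0=0$ and $\beta_1=0$, step $i$ of the Lanczos method is
\begin{gather*}
u_i=Av_i-\beta_iv_{i-1},\qquad \alpha_i=v_i^Tu_i,\qquad w_i=u_i-\alpha_iv_i,\\
\beta_{i+1}=\nrm{w_i},\qquad v_{i+1}=w_i/\beta_{i+1}.
\end{gather*}

The $s$-step method groups steps $sk+1,\dots,sk+s$ into outer loop $k$ and performs them on coordinate vectors, marked with primes, relative to a basis matrix $\Y_k$. The matrix $\Y_0$ is a single panel of $s+2$ columns, the first of which is $v_1$. For $k>0$, $\Y_k$ consists of two panels of $s+1$ columns, whose first columns are $v_{sk+1}$ and $u_{sk+1}$. Within a panel the columns are generated by a polynomial recurrence
\begin{equation}\label{eq:poly}
y_{\ell+1}=\Big(Ay_\ell-\sum_{h\le \ell}b_{h,\ell}\,y_h\Big)\Big/b_{\ell+1,\ell}.
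\end{equation}
The coefficients form a block diagonal matrix $\B_k$, with one upper Hessenberg block per panel and a zero last column in each block. Let $\underline{\Y}_k$ be $\Y_k$ with the last column of each panel set to zero. In exact arithmetic $A\underline{\Y}_k=\Y_k\B_k$. Thus multiplication by $A$ becomes multiplication by $\B_k$, and inner products are obtained from $G_k=\Y_k^T\Y_k$.

\section{The $s$-step Lanczos method in mixed precision}\label{sec:main}
Algorithm~\ref{alg:mixed} is the method of \cite[Algorithm 3]{cg21}. Its working precision has unit roundoff $\eps$, and its higher precision has unit roundoff $\eps^2$. We write $\langle x,z\rangle_k$ for the number obtained by computing $G_kz$ in precision $\eps^2$, rounding the result to precision $\eps$, and taking its inner product with $x$ in precision $\eps$. From here on, all quantities named in the algorithm are the \emph{computed} ones, and we omit the customary hats.

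\begin{algorithm}[ht]
\caption{Mixed precision $s$-step Lanczos (precision $\eps$ unless noted)}\label{alg:mixed}
\begin{algorithmic}[1]
\Require real symmetric $n\times n$ matrix $A$, vector $v_1$ with $\nrm{v_1}=1$
\For{$k=0,1,\dots$}
\State Generate $\Y_k$, with coefficient matrix $\B_k$
\State Form and keep $G_k=\Y_k^T\Y_k$ in precision $\eps^2$
\State $v'_{k,1}=e_1$; \quad $u'_{k,1}=\B_0e_1$ if $k=0$, and $u'_{k,1}=e_{s+2}$ otherwise
\For{$j=1,\dots,s$, with $i=sk+j$,}
\State $\alpha_i=\langle v'_{k,j},u'_{k,j}\rangle_k$ \label{l:alpha}
\State $w'_{k,j}=u'_{k,j}-\alpha_iv'_{k,j}$ \label{l:w}
\State $\beta_{i+1}=\langle w'_{k,j},w'_{k,j}\rangle_k^{1/2}$ \label{l:beta}
\State $v'_{k,j+1}=w'_{k,j}/\beta_{i+1}$; \quad $v_{i+1}=\Y_kv'_{k,j+1}$ \label{l:v}
\State $u'_{k,j+1}=\B_kv'_{k,j+1}-\beta_{i+1}v'_{k,j}$; \quad $u_{i+1}=\Y_ku'_{k,j+1}$ \label{l:u}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

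We exclude underflow and overflow. Each scalar operation has relative error at most $\eps$, and an inner product with $\ell$ terms satisfies
\begin{equation}\label{eq:model}
|\fl(x^Tz)-x^Tz|\le \ell\eps\,|x|^T|z|.
\end{equation}
The same holds with $\eps^2$ in the higher precision. This is the model of \cite{cg21}. With rounding to nearest, \eqref{eq:model} holds as written, for every $\ell$ and every order of evaluation \cite{jr}. We apply it componentwise to matrix products and vector updates.

Let $A$ have at most $N$ nonzeros per row. For the computed bases we use the bound
\begin{equation}\label{eq:basis}
E_k\equiv A\underline{\Y}_k-\Y_k\B_k,\qquad
|E_k|\le\eps\big((N+3)|A||\underline{\Y}_k|+(2s+4)|\Y_k||\B_k|\big).
\end{equation}
The proof in \cite{cg21} uses the stronger bound with $4$ in place of $2s+4$, taken from \cite{cd14}. The form \eqref{eq:basis} holds whenever \eqref{eq:poly} is evaluated directly and $(s+2)\eps\le1/2$. Indeed, the error in $Ay_\ell$ is at most $N\eps|A||y_\ell|$. By \cite[Lemma 8.4]{higham}, the remaining operations in each component of \eqref{eq:poly} are exact after relative changes in the $b_{h,\ell}$ of at most $(\ell+1)\eps/(1-(\ell+1)\eps)\le(2s+4)\eps$.

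By induction on $j\le s$, the vectors $v'_{k,j}$, $u'_{k,j}$, and $v'_{k,j+1}$ vanish beyond position $j$ of each panel (position $j+1$ if $k=0$). Rounding preserves these zeros. Hence no $v'_{k,j}$ involves the last column of a panel, and
\begin{equation}\label{eq:shift}
\Y_k\B_kv'_{k,j}=A\Y_kv'_{k,j}-E_kv'_{k,j},\qquad 1\le j\le s+1.
\end{equation}

The conditioning of the bases enters through one inequality.

\begin{lemma}\label{lem:cond}
Let $Y$ have full column rank and let $\Gamma=\nrm{Y^+}\,\anrm{Y}$, where $Y^+$ is the pseudoinverse. Then $\anrm{Y}\,\nrm{x}\le\Gamma\nrm{Yx}$ for every $x$.
\end{lemma}
\begin{proof}
Take norms in $x=Y^+(Yx)$.
\end{proof}

Thus a componentwise error of size $t|x|$ in $x$, or of size $t|Y||x|$ in $Yx$, changes $Yx$ by at most $t\Gamma\nrm{Yx}$ in norm. We use this fact throughout.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let Algorithm~\ref{alg:mixed} be applied to a real symmetric $n\times n$ matrix $A\ne0$ with at most $N$ nonzeros per row and a unit vector $v_1$, in the arithmetic described above. Suppose that it runs for $m=sk+j$ steps, $1\le j\le s$, with $\beta_2,\dots,\beta_{m+1}>0$, and that $\Y_0,\dots,\Y_k$ have full column rank and satisfy \eqref{eq:basis}. Put
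\[
\sigma=\nrm{A},\quad \theta=\frac{\anrm{A}}{\sigma},\quad
\tb=\max_{\ell\le k}\frac{\anrm{\B_\ell}}{\sigma},\quad
\Gb=\max_{\ell\le k}\nrm{\Y_\ell^+}\,\anrm{\Y_\ell},
\]
\[
\eps_0=2\eps(9s+14)\Gb,\qquad
\eps_1=\eps\big((N+2s+5)\theta+(4s+9)\tb+10s+16\big)\Gb,
\]
and assume that
\begin{equation}\label{eq:small}
\zeta\equiv\max\Big\{2m\eps\big((N+2s+5)\theta+(4s+9)\tb+34s+55\big)\Gb,\ n\eps\Gb\Big\}\le c.
\end{equation}
Let $V_m=[v_1,\dots,v_m]$, and let $T_m$ be symmetric tridiagonal with diagonal $\alpha_1,\dots,\alpha_m$ and off-diagonal $\beta_2,\dots,\beta_m$. Then
\begin{equation}\label{eq:rec}
AV_m=V_mT_m+\beta_{m+1}v_{m+1}e_m^T-[f_1,\dots,f_m],
\end{equation}
where, for $1\le i\le m$ and with $\beta_1=0$,
\begin{align}
\nrm{f_i}&\le\eps_1\sigma,\label{t:res}\\
\beta_{i+1}|v_i^Tv_{i+1}|&\le\eps_0\sigma,\label{t:orth}\\
|v_{i+1}^Tv_{i+1}-1|&\le\eps_0/2,\label{t:norm}\\
\big|\beta_{i+1}^2+\alpha_i^2+\beta_i^2-\nrm{Av_i}^2\big|&\le2i(3\eps_0+2\eps_1)\sigma^2.\label{t:cols}
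\end{align}
Moreover, if $R_m$ is the strictly upper triangular part of $V_m^TV_m$, then
\begin{equation}\label{t:comm}
T_mR_m-R_mT_m=\beta_{m+1}V_m^Tv_{m+1}e_m^T+H_m,
\end{equation}
where $H_m=(\eta_{\ell,i})$ is upper triangular, $|\eta_{1,1}|\le\eps_0\sigma$, and, for $2\le i\le m$,
\begin{equation}\label{t:eta}
|\eta_{i,i}|\le2\eps_0\sigma,\quad
|\eta_{i-1,i}|\le(\eps_0+2\eps_1)\sigma,\quad
|\eta_{\ell,i}|\le2\eps_1\sigma\ \ (\ell\le i-2).
\end{equation}
\end{theorem}

\paragraph{Remarks}
This is \cite[Theorem 4.2]{cg21}, with $f_i$ written for $\delta\hat v_i$. There, the two quantities in \eqref{eq:small} are assumed to be $\ll1$, and the bounds are derived to first order. Here they are assumed to lie below an absolute constant, which we do not compute, and the bounds hold exactly as stated.

\subsection{Proof of Theorem~\ref{thm:main}}
We count errors in terms of
\[
\omega=(2s+3)\eps\Gb,\qquad \kappa=\eps\big((N+3)\theta+(4s+7)\tb\big)\Gb.
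\]
Since $s$, $\theta$, and $\Gb$ are at least $1$,
\begin{equation}\label{eq:budget}
\eps\le\eps\Gb\le\omega/5,\qquad 9\omega\le\eps_0,\qquad \kappa+6\omega\le\eps_1,\qquad m\eps_0,\ m\eps_1\le\zeta/2.
\end{equation}
We write $a\lesssim b$ for $a\le(1+O(\zeta))b$, where $O(\cdot)$ hides only absolute constants. Each estimate below uses this notation a bounded number of times, independent of $m$. Thus, for small enough $c$, a bound such as $a\lesssim3.4\,\omega$ implies $a\le3.5\,\omega$.

We begin with the two operations that link coordinates to vectors of length $n$.

\begin{lemma}\label{lem:gram}
Let $Y=\Y_\ell$ with $\ell\le k$. For working precision vectors $x$ and $z$,
\begin{align}
\nrm{\fl(Yx)-Yx}&\le\omega\nrm{Yx},\label{eq:recover}\\
|\langle x,z\rangle_\ell-(Yx)^T(Yz)|&\lesssim\omega\nrm{Yx}\,\nrm{Yz}.\label{eq:gram}
\end{align}
\end{lemma}
\begin{proof}
The matrix $Y$ has at most $\min\{n,2s+2\}$ columns, so \eqref{eq:recover} follows from \eqref{eq:model} and Lemma~\ref{lem:cond}. The two high precision products give a vector
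\[
g=Y^TYz+e,\qquad |e|\le3n\eps^2|Y|^T|Y||z|.
\]
Rounding $g$ and taking the inner product with $x$ amounts to changing each term $x_hg_h$ by a relative amount at most $(1+\eps)(1+(2s+2)\eps)-1$. We assign all of these errors to $x$. Then $\langle x,z\rangle_\ell=(x+d)^Tg$ with $|d|\lesssim(2s+3)\eps|x|$, and
\[
\langle x,z\rangle_\ell-(Yx)^T(Yz)=(Yd)^T(Yz)+(x+d)^Te.
\]
By Lemma~\ref{lem:cond}, the first term is $\lesssim\omega\nrm{Yx}\nrm{Yz}$ in magnitude and the second is $\lesssim3n\eps^2\Gb^2\nrm{Yx}\nrm{Yz}$. Finally, $3n\eps^2\Gb^2\le\zeta\omega$.
\end{proof}

Next we analyze a single step. With $v_0=0$ and $\beta_1=0$, define
\begin{equation}\label{eq:f}
f_i=\beta_{i+1}v_{i+1}+\alpha_iv_i+\beta_iv_{i-1}-Av_i,
\end{equation}
so that \eqref{eq:rec} holds, and define the scale $\mu>0$ by
\[
\mu^2=\max\Big\{\sigma^2,\ \max_{1\le i\le m}\big(\beta_{i+1}^2+\alpha_i^2+\beta_i^2\big)\Big\}.
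\]

\begin{lemma}\label{lem:step}
For $1\le i\le m$,
\[
\big|\nrm{v_{i+1}}^2-1\big|\le3.5\,\omega,\qquad
\beta_{i+1}|v_i^Tv_{i+1}|\le8.8\,\omega\mu,\qquad
\nrm{f_i}\le\kappa\sigma+5.5\,\omega\mu.
\]
\end{lemma}
\begin{proof}
Let $Y$ be the basis used in step $i$, and let $v'$, $u'$, $w'$ be the coordinate vectors in lines \ref{l:alpha} and \ref{l:w}. We work with the exact products $x=Yv'$, $y=Yu'$, and $w=Yw'$. Put $b=|\alpha_i|+\beta_{i+1}\le\sqrt2\,\mu$.

\emph{Normalization.} In line \ref{l:v}, the division and the product with $Y$ contribute $\eps$ and $(2s+2)\eps$ componentwise. In line \ref{l:beta} we have \eqref{eq:gram} and one rounded square root. Hence
\begin{equation}\label{eq:normalize}
\nrm{\beta_{i+1}v_{i+1}-w}\lesssim\omega\nrm{w},\qquad
\big|\beta_{i+1}^2-\nrm{w}^2\big|\lesssim(\omega+2\eps)\nrm{w}^2\le1.4\,\omega\nrm{w}^2.
\end{equation}
It follows that $\nrm{w}\lesssim\beta_{i+1}$ and $|\nrm{v_{i+1}}^2-1|\lesssim(2+1.4)\,\omega$. This is the first claim, and it now holds for every step.

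A stored vector $v_{s\ell+h}$ equals $\Y_\ell v'_{\ell,h}$ if $h=1$, and it equals $\fl(\Y_\ell v'_{\ell,h})$ if $2\le h\le s+1$. So \eqref{eq:recover} gives
\begin{equation}\label{eq:rep}
\nrm{\Y_\ell v'_{\ell,h}-v_{s\ell+h}}\lesssim\omega,\qquad \nrm{\Y_\ell v'_{\ell,h}}=1+O(\omega).
\end{equation}
In particular, $\nrm{x-v_i}\lesssim\omega$ and $\nrm{x}\lesssim1$.

\emph{Orthogonalization.} The error in line \ref{l:w} is at most $2\eps(|u'|+|\alpha_i||v'|)$, so
\[
\nrm{y-\alpha_ix-w}\le0.4\,\omega\big(\nrm{y}+|\alpha_i|\nrm{x}\big).
\]
Thus $\nrm{y}\lesssim b$, and the right side is $\lesssim0.8\,\omega b$. Replacing $x$ by $v_i$ and $w$ by $\beta_{i+1}v_{i+1}$ costs $\lesssim\omega b$ in total. This gives the first of the bounds
\begin{equation}\label{eq:down}
\nrm{y-\alpha_iv_i-\beta_{i+1}v_{i+1}}\lesssim1.8\,\omega b,\qquad |\alpha_i-v_i^Ty|\lesssim2\,\omega b.
\end{equation}
The second follows from \eqref{eq:gram} on replacing $x$ by $v_i$. Now
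\[
\beta_{i+1}v_i^Tv_{i+1}=(v_i^Ty-\alpha_i)-\alpha_i(\nrm{v_i}^2-1)-v_i^T(y-\alpha_iv_i-\beta_{i+1}v_{i+1}),
\]
which is $\lesssim\omega(3.8\,b+3.4|\alpha_i|)$ in magnitude. Since $3.8\sqrt2+3.4<8.8$, the second claim follows.

\emph{Multiplication by $A$.} The coordinates of $u_i$ were first produced by line \ref{l:u} of step $i-1$, which may belong to the preceding outer loop. Mark the matrices and coordinate vectors of that update with tildes. It reads
\[
\tilde u'=\tilde\B\tilde v'-\beta_i\tilde v'_-+d,\qquad
|d|\le(2s+3)\eps\big(|\tilde\B||\tilde v'|+\beta_i|\tilde v'_-|\big),
\]
where $\tilde v'$ and $\tilde v'_-$ represent $v_i$ and $v_{i-1}$. For $i=1$, the initialization $u'_{0,1}=\B_0e_1$ has the same form with $\tilde v'_-=0$. Multiply by $\tilde\Y$, and use \eqref{eq:shift}, \eqref{eq:basis}, and Lemma~\ref{lem:cond}:
\[
\nrm{\tilde\Y\tilde u'-A\tilde\Y\tilde v'+\beta_i\tilde\Y\tilde v'_-}
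=\nrm{\tilde\Y d-\tilde E\tilde v'}
\le\kappa\sigma\nrm{\tilde\Y\tilde v'}+\omega\beta_i\nrm{\tilde\Y\tilde v'_-}.
\]
By \eqref{eq:rep} and $\kappa\le\zeta$, the first term on the right is $\kappa\sigma+O(\zeta)\omega\sigma$.

The vector $y$ equals $\tilde\Y\tilde u'$, except at the start of an outer loop after the first, where it equals $\fl(\tilde\Y\tilde u')$. In both cases $\nrm{y-\tilde\Y\tilde u'}\lesssim\omega b$. By \eqref{eq:rep}, replacing $\tilde\Y\tilde v'$ and $\tilde\Y\tilde v'_-$ by $v_i$ and $v_{i-1}$ costs $\lesssim\omega(\sigma+\beta_i)$. Therefore
\[
\nrm{y-Av_i+\beta_iv_{i-1}}\le\kappa\sigma+(1+O(\zeta))\,\omega(\sigma+2\beta_i+b).
\]
Eliminating $y$ by \eqref{eq:down} gives $\nrm{f_i}\le\kappa\sigma+(1+O(\zeta))\,\omega(\sigma+2\beta_i+2.8\,b)$. By the Cauchy--Schwarz inequality,
\[
\sigma+2\beta_i+2.8\,b\le\big(1+\sqrt{2^2+2\cdot2.8^2}\,\big)\mu<5.45\,\mu,
\]
which proves the third claim.
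\end{proof}

The rest of the proof makes no reference to rounding or to the bases. The next lemma applies to any approximate symmetric three-term recurrence.

\begin{lemma}\label{lem:cols}
Let $A$ be symmetric, let $\nrm{v_1}=1$, $v_0=0$, and $\beta_1=0$, and define $f_i$ by \eqref{eq:f}. Suppose that $\eps_0,\eps_1\le1/20$ and that, for $1\le i\le m$, we have $\beta_{i+1}^2+\alpha_i^2+\beta_i^2\le\mu^2$ and
\[
\big|\nrm{v_{i+1}}^2-1\big|\le\eps_0/2,\qquad |\beta_{i+1}v_i^Tv_{i+1}|\le\eps_0\mu,\qquad \nrm{f_i}\le\eps_1\mu.
\]
Then $D_i\equiv\beta_{i+1}^2+\alpha_i^2+\beta_i^2-\nrm{Av_i}^2$ satisfies $|D_i|\le i(5\eps_0+3\eps_1)\mu^2$ for $1\le i\le m$.
\end{lemma}
\begin{proof}
Put $g_i=\nrm{v_i}^2-1$ and
\[
a_i=\beta_i(v_{i-1}^TAv_i-\beta_i),\qquad\text{so that } a_1=0.
\]
Fix $i$ and let $p=\beta_{i+1}v_{i+1}$, $q=\beta_iv_{i-1}$, and $z=\alpha_iv_i+p$. The symmetry of $A$ gives
\[
p^TAv_i=\beta_{i+1}^2+a_{i+1},\qquad q^TAv_i=\beta_i^2+a_i.
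\]
Take the inner product of $Av_i=p+q+\alpha_iv_i-f_i$ with $p-q$. Separately, take squared norms in $Av_i-q=z-f_i$. The term $p^Tq$ occurs in neither result:
\begin{align*}
a_{i+1}-a_i&=\beta_{i+1}^2g_{i+1}-\beta_i^2g_{i-1}+\alpha_i(p-q)^Tv_i-(p-q)^Tf_i,\\
D_i+2a_i&=\beta_i^2g_{i-1}-\alpha_i^2g_i-\beta_{i+1}^2g_{i+1}-2\alpha_ip^Tv_i+(2z-f_i)^Tf_i.
\end{align*}
In each line, the terms containing a $g$ total at most $\eps_0\mu^2/2$ in magnitude, and the next term is at most $2\eps_0\mu^2$. Also, $\nrm{p-q}$ and $\nrm{z}$ are at most $(2+\eps_0)^{1/2}\mu\le1.45\,\mu$. Hence
\[
|a_{i+1}-a_i|\le(2.5\,\eps_0+1.5\,\eps_1)\mu^2,\qquad |D_i+2a_i|\le(2.5\,\eps_0+3\eps_1)\mu^2.
\]
Summing the first inequality gives $2|a_i|\le(i-1)(5\eps_0+3\eps_1)\mu^2$. The second then gives the claim.
\end{proof}

We can now prove \eqref{t:res}--\eqref{t:cols}. By Lemma~\ref{lem:step}, \eqref{eq:budget}, and $\sigma\le\mu$, the hypotheses of Lemma~\ref{lem:cols} hold. In particular \eqref{t:norm} holds. Since $\nrm{Av_i}^2\le(1+\zeta)\sigma^2$ and $m(5\eps_0+3\eps_1)\le4\zeta$, that lemma and the definition of $\mu$ give
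\[
\mu^2\le(1+\zeta)\sigma^2+4\zeta\mu^2.
\]
Taking $c\le1/150$, we conclude that $\mu\le1.02\,\sigma$. Lemma~\ref{lem:cols} now gives \eqref{t:cols}. Lemma~\ref{lem:step} gives \eqref{t:orth}, because $8.8\cdot1.02<9$. It also gives
\[
\nrm{f_i}\le(\kappa+5.61\,\omega)\sigma\le(\eps_1-0.39\,\omega)\sigma,
\]
and hence \eqref{t:res}. Since $\nrm{v_\ell}\le1+2\omega$ and $2\eps_1\le\zeta<0.39$, we even have
\begin{equation}\label{eq:vf}
|v_\ell^Tf_i|\le\eps_1\sigma,\qquad 1\le\ell,i\le m.
\end{equation}

It remains to bound the matrix $H_m$ defined by \eqref{t:comm}, for which we follow Paige. Set $\rho_{\ell,i}=v_\ell^Tv_i$ if $1\le\ell<i\le m+1$, and $\rho_{\ell,i}=0$ otherwise. The entries of $H_m$ are
\[
\eta_{\ell,i}=\big(\beta_\ell\rho_{\ell-1,i}+\alpha_\ell\rho_{\ell,i}+\beta_{\ell+1}\rho_{\ell+1,i}\big)
-\big(\beta_i\rho_{\ell,i-1}+\alpha_i\rho_{\ell,i}+\beta_{i+1}\rho_{\ell,i+1}\big).
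\]
These vanish for $\ell>i$. On the diagonal, $\eta_{i,i}=\beta_i\rho_{i-1,i}-\beta_{i+1}\rho_{i,i+1}$, so \eqref{t:orth} and $\beta_1=0$ give the stated bounds.

For $\ell\le i-2$, by \eqref{eq:f} the two parentheses equal $v_i^T(Av_\ell+f_\ell)$ and $v_\ell^T(Av_i+f_i)$. The terms containing $A$ cancel by symmetry. Thus $\eta_{\ell,i}=v_i^Tf_\ell-v_\ell^Tf_i$, which is at most $2\eps_1\sigma$ in magnitude by \eqref{eq:vf}.

For $\ell=i-1$ the same calculation applies, except that the two parentheses lack the terms $\beta_i\nrm{v_i}^2$ and $\beta_i\nrm{v_{i-1}}^2$, respectively. This adds
\[
\beta_i\big|\nrm{v_{i-1}}^2-\nrm{v_i}^2\big|\le7\omega\mu\le\eps_0\sigma
\]
to the bound. This establishes \eqref{t:eta}, and Theorem~\ref{thm:main} is proved.

\section{Conclusions}\label{sec:concl}
Under the assumptions of \cite{cg21}, we have proved the error bounds for mixed precision $s$-step Lanczos with their original constants and without truncating to first order. The higher precision is used only in \eqref{eq:gram}, and the $s$-step structure only in Lemmas~\ref{lem:gram} and~\ref{lem:step}. The accumulation of errors over many steps is confined to Lemma~\ref{lem:cols}. That lemma concerns only the three-term recurrence, so it can be reused for any implementation of Lanczos whose local errors are bounded relative to $\nrm{A}$ and the computed coefficients.

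\end{document}
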